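# A Characterization of Common Reference Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference prior that does not change with the parameter of interest is the first candidate for an overall objective prior. Berger, Bernardo and Sun (2015) showed that one exists when the Fisher information matrix is diagonal and its entries factorize. We replace this condition by one that is necessary and sufficient for all orderings of the parameters to agree on every compact rectangle. The diagonal entries must factorize, and varying a parameter must leave unchanged all score correlations in its connected component of the information matrix. Only continuity of the information is assumed. A companion theorem covers vector parameters and any family of orderings in which each parameter comes first at least once. The common prior always makes the parameters independent. In the scalar case with all orderings, it is also the only prior that is probability matching for every parameter.

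## 1 Introduction

### 1.1 The problem

The reference prior for a model $p(x\mid\theta)$ with $\theta=(\theta_1,\dots,\theta_k)$ is built from an ordering of the parameters, in which the parameter of interest comes first (Bernardo, 1979; Berger and Bernardo, 1992a,b). The construction is carried out on compact sets, and a limit is then taken. Different orderings usually give different priors. When they all agree, a single analysis serves for every $\theta_i$.

Berger, Bernardo and Sun (2015), henceforth BBS, base their catalogue of such cases on their Theorem 2.1. It states that if the Fisher information is

$$I(\theta)=\operatorname{diag}\{f_1(\theta_1)g_1(\theta_{-1}),\dots,f_k(\theta_k)g_k(\theta_{-k})\},\tag{1}$$

where $\theta_{-i}$ omits $\theta_i$, then every one-at-a-time ordering yields

$$\pi^R(\theta)\propto\prod_{i=1}^k f_i(\theta_i)^{1/2}.\tag{2}$$

In the published discussion, Mendoza and Gutiérrez-Peña (2015) asked for general results characterizing the models in which a common reference prior can be found. Condition (1) misses some simple cases.

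**Example 1.1 (Compound Poisson model).** A Poisson number of claims, with mean $\lambda$, is observed together with the claim sizes. These are independent gamma variables with known shape $\alpha$ and scale $s$. The information for $(\log\lambda,\log s)$ is $\operatorname{diag}(\lambda,\alpha\lambda)$. If the parameters of interest are $\lambda$ and the expected total $\mu=\alpha\lambda s$, the information becomes

$$I(\lambda,\mu)=\begin{pmatrix}(1+\alpha)/\lambda&-\alpha/\mu\\-\alpha/\mu&\alpha\lambda/\mu^2\end{pmatrix}.$$

This is not diagonal, yet both orderings will be seen to give the same prior.

### 1.2 Background

#### 1.2.1 Block diagonal information

The theorem of BBS derives from Datta and Ghosh (1995, 1996), who treat block diagonal information with factorizing determinants. Gutiérrez-Peña and Rueda (2003) and Consonni, Veronese and Gutiérrez-Peña (2004) obtain order-invariant reference priors for wide classes of exponential families. Sun and Berger (2008) extend the block diagonal result to sequential experiments.

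#### 1.2.2 Non-diagonal information

For a fixed ordering, the reference prior is an explicit product if the information used at each step factorizes (Bernardo and Smith, 1994, Section 5.4; Bernardo, 2005). Agreement of orderings has been verified in particular non-diagonal models. These include location-scale families (Fernández and Steel, 1999; BBS, Section 2.2.1) and one parameterization of the bivariate normal distribution (BBS, Section 2.2.2).

All of these results give sufficient conditions. We know of no earlier converse, even for diagonal information.

### 1.3 The characterization

Let $R_{jl}=I_{jl}/(I_{jj}I_{ll})^{1/2}$ be the correlations of the scores. The answer is simplest to state when $I$ is real analytic. All $k!$ orderings then agree on every compact rectangle if and only if

1. each diagonal entry has the form $I_{ii}=f_i(\theta_i)g_i(\theta_{-i})$, and
2. the parameters split into mutually orthogonal blocks, and the correlations within each block depend only on parameters outside that block.

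The common prior is (2), and condition (1) is the case in which all blocks have size one. Theorem 3.1 gives the result for arbitrary continuous $I$.

Agreement on every rectangle is what (1) delivers. It is equivalent to the existence of a common reference prior, in the usual limiting sense, for the model and for all submodels obtained by restricting the parameters to intervals. Hence any sufficient condition that passes to such submodels, as (1) does, implies ours. Some requirement of this kind is needed for a converse: Proposition 4.1 shows that agreement of the limits on the full space alone places no restriction on $R$ in any compact rectangle.

### 1.4 Outline of the paper

Section 2 proves a general criterion, for vector parameters and families of orderings. Section 3 solves this criterion for scalar parameters, gives examples, and derives the matching property. Section 4 considers agreement in the limit and changes of parameterization. Section 5 concludes.

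## 2 Common reference prior for a family of orderings

### 2.1 The reference prior algorithm

Let $k\ge2$ and $\Theta=\Theta_1\times\dots\times\Theta_k$, where each $\Theta_i$ is a connected open subset of a Euclidean space. Throughout, $I(\theta)$ is continuous and positive definite.

For $S\subset\{1,\dots,k\}$, write $\theta_S$ for the parameters indexed by $S$ and $\theta_{-S}$ for the rest. A function is *free of* $\theta_S$ if it does not change when $\theta_S$ alone is varied. Let $D_S$ be the determinant of the principal submatrix of $I$ corresponding to $\theta_S$, with $D_\emptyset=1$. For disjoint $G$ and $S$, put

$$h_{G\mid S}=D_{G\cup S}/D_S .$$

An *ordering* $o=(G_1,\dots,G_m)$ is an ordered partition of $\{1,\dots,k\}$. Its *steps* are the pairs $(G_j,S_j)$, where $S_j=G_{j+1}\cup\dots\cup G_m$. It is *one-at-a-time* if every $G_j$ is a singleton. It has $\theta_i$ as *parameter of interest* if $G_1=\{i\}$.

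Let $K=K_1\times\dots\times K_k$, with each $K_i\subset\Theta_i$ compact and of positive measure. We call $K$ a *rectangle* if each $K_i$ is a product of intervals. The algorithm of Berger and Bernardo (1992a,b) for regular models starts from $q_{m+1}=1$ and computes, for $j=m,\dots,1$,

$$u_j(\theta_{-S_j})=\frac12\int_{K_{S_j}}q_{j+1}\log h_{G_j\mid S_j}\,d\theta_{S_j},\qquad
q_j=q_{j+1}\,\frac{e^{u_j}}{\int_{K_{G_j}}e^{u_j}\,d\theta_{G_j}} .\tag{3}$$

There is no integration in $u_m$. The output is the probability density $\pi_K^o=q_1$ on $K$. Under it, $q_{j+1}$ is the conditional density of $\theta_{S_j}$ given $\theta_{-S_j}$. The reference prior along a sequence $K^n\uparrow\Theta$ is the limit of $\pi^o_{K^n}(\theta)/\pi^o_{K^n}(\theta^*)$, for a fixed point $\theta^*$.

Every smooth positive definite matrix function is the information of some model. Indeed, the embedding theorem of Nash (1956) provides a smooth injective map $\eta:\Theta\to\mathbb R^N$ with $(D\eta)^{\mathsf T}D\eta=I$. The normal model with mean $\eta(\theta)$ and identity covariance then has information $I$. We may therefore specify examples through $I$ alone.

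### 2.2 A necessary and sufficient condition

**Theorem 2.1.** *Let $\mathcal O$ be a family of orderings in which each $\theta_i$ is the parameter of interest at least once. The following are equivalent.*

*(i) For every rectangle $K$, the density $\pi_K^o$ is the same for all $o\in\mathcal O$.*

*(ii) For every rectangle $K$, the submodel indexed by the interior of $K$ has the same reference prior, along rectangles, for all $o\in\mathcal O$.*

*(iii) There are positive continuous functions $f_i$ on $\Theta_i$ such that, for every step $(G,S)$ of every $o\in\mathcal O$,*

$$h_{G\mid S}(\theta)\Big/\prod_{i\in G}f_i(\theta_i)\quad\text{is free of }\theta_G.\tag{4}$$

*In that case the reference prior on $\Theta$ is (2), for every $o\in\mathcal O$ and every sequence of compact product sets increasing to $\Theta$.*

As few as $k$ orderings are allowed, with arbitrary groupings of the nuisance parameters. Their agreement already forces the parameters to be independent under the prior.

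This independence comes from the lemma below. Its device of differentiating a truncated entropy, to obtain an equation with at most two roots, is borrowed from reliability theory (Ebrahimi, 1996; Belzunce et al., 2004).

**Lemma 2.1.** *Let $X$ be connected, let $p$ be positive and continuous on $X\times[a,b]$, and let $c$ be continuous on $[a,b]$. Put $P(x,t)=\int_a^tp(x,y)\,dy$. Suppose that, for every $t\in(a,b]$,*

$$\Phi(t)=\frac{1}{P(x,t)}\int_a^tp(x,y)\{\log p(x,y)+c(y)\}\,dy-\log P(x,t)$$

*is free of $x$. Then $p(x,y)/p(x',y)$ is free of $y$ for all $x,x'\in X$.*

*Proof.* Let $v=v(x,t)=p(x,t)/P(x,t)$. Differentiation in $t$ gives

$$\Phi'(t)=v\,\{\log v+c(t)-\Phi(t)-1\}.$$

For fixed $t$, the right side is a strictly convex function of $v>0$, so the equation has at most two roots. Since $v(\cdot,t)$ is continuous and $X$ is connected, $v(x,t)=v(t)$ is free of $x$. Now $v=\partial_t\log P$, and hence

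$$p(x,t)=P(x,b)\,v(t)\exp\Big\{-\int_t^bv(y)\,dy\Big\}.$$

This proves the claim on $(a,b]$, and continuity extends it to $a$. ∎

*Proof of Theorem 2.1.* For rectangles, induction in (3) shows that $\pi_K^o(\theta)$ is jointly continuous in $\theta$ and the endpoints of $K$. The reference prior of the submodel in (ii) therefore exists and is proportional to $\pi^o_K$. Thus (i) and (ii) are equivalent.

That (iii) implies (i) is the known factorization argument of Section 1.2.2. Suppose that $q_{j+1}$ is $\prod_{i\in S_j}f_i^{1/2}$, normalized on $K_{S_j}$, as it is for $j=m$. By (4), $u_j-\frac12\sum_{i\in G_j}\log f_i$ is free of $\theta_{G_j}$. This difference cancels from the ratio in (3), so $q_j$ has the same product form. Hence $\pi^o_K\propto\pi^R$ on every compact product set $K$. This gives (i) and the final assertion.

It remains to show that (i) implies (iii). Write $\pi_K$ for the common density.

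*Step 1: consistency under restriction.* Let $K'\subset K$ be rectangles that differ only in the $i$th factor. Choose $o\in\mathcal O$ with $G_1=\{i\}$. The computation of $q_2$ and $u_1$ does not involve $K_i$, so $\pi_{K'}\propto\pi_K$ on $K'$. By changing one factor at a time, the same holds for all rectangles $K'\subset K$.

Fix a rectangle $L$ and put $p=\pi_L$. In Steps 2 and 3, $\theta$ ranges over $L$.

*Step 2: an identity for each step of an ordering.* Let $(G,S)=(G_j,S_j)$ be a step of some $o\in\mathcal O$, and put $H=\frac12\log h_{G\mid S}$. Take a rectangle $B\subset L_S$, and let $\langle\cdot\rangle_B$ denote the Lebesgue average over $\theta_S\in B$. If $S$ is empty, no average is taken.

Apply (3) on $K=L_{-S}\times B$. It gives $\pi_K=A\,e^{u_j}q_{j+1}$, where $A$ is free of $\theta_{G\cup S}$. By Step 1, $\pi_K\propto p$. Integrating over $B$ shows that $u_j-\log\langle p\rangle_B$ is free of $\theta_G$, and that $q_{j+1}=p/\int_Bp\,d\theta_S$. Substituting into the definition of $u_j$, we find that

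$$\frac{\langle pH\rangle_B}{\langle p\rangle_B}-\log\langle p\rangle_B\quad\text{is free of }\theta_G.\tag{5}$$

By continuity, (5) remains true when some sides of $B$ shrink to points. Shrinking all of them gives

$$H=\log p+c(\theta_{-G})\tag{6}$$

for a continuous function $c$, which depends on the step.

*Step 3: independence.* Fix $i$. By hypothesis, the pair $G=\{i\}$, $S=\{1,\dots,k\}\setminus\{i\}$ is a step. Let $y$ be a scalar coordinate of $\theta_{-i}$, with range $[a,b]$ in $L$. In (5), take $B$ to be the segment on which $a\le y\le t$ and all other coordinates of $\theta_{-i}$ are fixed.

By (6), the expression in (5) equals $\Phi(t)+\log(t-a)$, with $\Phi$ as in Lemma 2.1 and $x=\theta_i\in L_i$. Hence $p(\theta_i,\theta_{-i})/p(\theta_i',\theta_{-i})$ is free of $y$. Since $y$ was arbitrary, this ratio is free of $\theta_{-i}$.

Fix $\theta'\in L$ and call the ratio $p_i(\theta_i)$. Changing one parameter at a time gives $p(\theta)=p(\theta')\prod_ip_i(\theta_i)$. By (6), for every step $(G,S)$,

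$$h_{G\mid S}\Big/\prod_{i\in G}p_i^2\quad\text{is free of $\theta_G$ on }L.\tag{7}$$

*Step 4: passage to $\Theta$.* Let $h_i$ denote $h_{G\mid S}$ for the step used in Step 3, and define $f_i(\theta_i)=h_i(\theta_i,\theta^*_{-i})$. For $\theta_i,\theta_i'\in L_i$, (7) gives

$$\frac{h_i(\theta_i,\theta_{-i})}{h_i(\theta_i',\theta_{-i})}=\frac{p_i(\theta_i)^2}{p_i(\theta_i')^2},\qquad\theta_{-i}\in L_{-i}.$$

The rectangle $L_{-i}$ is arbitrary, so the left side is locally constant on the connected set $\Theta_{-i}$. It is therefore constant, and equals $f_i(\theta_i)/f_i(\theta_i')$. Thus $p_i^2\propto f_i$ on $L_i$, for every $L$. By (7), the function in (4) is locally constant in $\theta_G$. Since $\Theta_G$ is connected, (4) follows. ∎

**Example 2.1 (One ordering for each parameter).** Let $k=3$ and $0<r<1$. Let $I$ have unit diagonal, with $I_{12}=0$, $I_{13}=r\cos\theta_3$ and $I_{23}=r\sin\theta_3$. Then $h_{3\mid\emptyset}=1$ and $h_{3\mid\{1,2\}}=1-r^2$. So (4) holds with $f_i=1$ for the orderings $(1,2,3)$, $(2,1,3)$ and $(3,1,2)$, which all give the constant prior. The ordering $(1,3,2)$ gives $(1-r^2\sin^2\theta_3)^{1/2}$. Agreement of all orderings is thus a strictly stronger property.

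## 3 Common reference prior for all orderings

### 3.1 Structure of the Fisher information matrix

From now on each $\theta_i$ is scalar. At a point $\theta$, join two distinct indices $j$ and $l$ by an edge if $I_{jl}(\theta)\ne0$. Let $C_i(\theta)$ be the connected component of $i$ in this graph.

**Theorem 3.1.** *The $k!$ one-at-a-time orderings agree on every rectangle if and only if both of the following hold.*

*(a) For every $i$, $I_{ii}(\theta)=f_i(\theta_i)g_i(\theta_{-i})$ with positive functions $f_i$ and $g_i$.*

*(b) For every $i$ and $\theta$, the rows of $R$ indexed by $C_i(\theta)$ do not change when $\theta_i$ alone is varied.*

*The reference prior is then (2), for every such ordering and every sequence of compact product sets increasing to $\Theta$. Moreover, (b) is implied by the following condition.*

*(b′) The indices can be partitioned into blocks so that $I$ is block diagonal and, for each block $C$, the submatrix $R_C$ is free of $\theta_C$.*

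*Conditions (b) and (b′) are equivalent if each entry of $I$ either vanishes identically or is nonzero on a dense set. In particular, they are equivalent if $I$ is real analytic.*

The proof rests on a property of correlation matrices. For $i\notin S$, let

$$v_{i\mid S}=\det R_{S\cup\{i\}}/\det R_S .$$

This is $\operatorname{Var}(Z_i\mid Z_S)$ for a normal vector $Z$ with covariance $R$.

**Lemma 3.1.** *Let $R(t)$ be a positive definite correlation matrix depending continuously on $t$ in an interval. Fix $i$ and $t_0$, and let $C$ be the component of $i$ in the graph of $R(t_0)$. Then $v_{i\mid S}$ is constant in $t$ for all $S\not\ni i$ if and only if the rows of $R(t)$ indexed by $C$ are constant.*

*Proof.* If these rows are constant, then $Z_C$ has a fixed distribution and is independent of the other coordinates for every $t$. Hence $v_{i\mid S}=v_{i\mid S\cap C}$ is constant.

For the converse, we show that row $j\in C$ is constant by induction on the distance $d$ from $i$ to $j$ in the graph of $R(t_0)$. For $d=0$, each $v_{i\mid\{l\}}=1-R_{il}^2$ is constant, so $R_{il}$ is constant by continuity.

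Let $d\ge1$. Take a shortest path $i=j_0,j_1,\dots,j_d=j$, and put $T=\{j_1,\dots,j_{d-1}\}$. By induction, the rows indexed by $T\cup\{i\}$ are constant. By symmetry of $R$, it suffices to treat $R_{jl}$ for $l$ not on the path. Write

$$\operatorname{Cov}\{(Z_i,Z_j,Z_l)\mid Z_T\}=\begin{pmatrix}\alpha&a&b\\a&\beta&x\\b&x&\gamma\end{pmatrix}.$$

Here $\alpha,\beta,\gamma,a,b$ are constant, and $x$ differs from $R_{jl}(t)$ by a constant.

We claim that $a\ne0$. By the Schur complement formula, $a\det R_T$ equals, up to sign, the minor of $R$ with rows $j_0,\dots,j_{d-1}$ and columns $j_1,\dots,j_d$. Nonconsecutive vertices of a shortest path are not adjacent. At $t_0$ this submatrix is therefore triangular, with determinant $\prod_{s=1}^dR_{j_{s-1}j_s}\ne0$. This proves the claim.

Conditioning further on $(Z_j,Z_l)$ gives

$$w:=\alpha-v_{i\mid T\cup\{j,l\}}=(a,\ b)\begin{pmatrix}\beta&x\\x&\gamma\end{pmatrix}^{-1}\begin{pmatrix}a\\b\end{pmatrix}.$$

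The number $w$ is constant by hypothesis, and positive because $a\ne0$. Thus $x$ solves

$$wx^2-2abx+a^2\gamma+b^2\beta-w\beta\gamma=0,$$

a quadratic equation with constant coefficients. Being continuous, $x$ is constant, and so is $R_{jl}$. ∎

*Proof of Theorem 3.1.* The steps of the one-at-a-time orderings are all the pairs $(\{i\},S)$ with $i\notin S$, and $h_{i\mid S}=I_{ii}\,v_{i\mid S}$. For $S=\emptyset$, condition (4) is (a); continuity of $f_i$ follows from that of $I$. Given (a), the remaining cases of (4) say that every $v_{i\mid S}$ is free of $\theta_i$. By Lemma 3.1, applied on each line parallel to the $i$th axis, this is (b). Theorem 2.1 now gives the equivalence and the prior.

Under (b′), $C_i(\theta)$ is contained in the block of $i$, and the rows in that block are free of $\theta_i$. So (b) holds.

Conversely, assume (b) and the density hypothesis. Join $j$ and $l$ if $I_{jl}$ is not identically zero, and take the components as blocks. The set $U$ on which all these entries are nonzero is a finite intersection of dense open sets, so it is dense. For $\theta\in U$ and $i$ in a block $C$, we have $C_i(\theta)=C$. Hence $R_C(\theta_i',\theta_{-i})=R_C(\theta)$ for all $\theta_i'$. By continuity this holds for every $\theta$, which gives (b′). ∎

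Two special cases deserve mention. For diagonal $I$, condition (b) is automatic, so the hypothesis (1) of BBS is also necessary. For $k=2$, condition (b) says that the two scores have constant correlation.

Condition (b) can hold without (b′). Take $k=4$ and a unit diagonal. Let $R_{12}=\varphi(\theta_4)\tanh\theta_3$ and $R_{13}=\varphi(-\theta_4)\tanh\theta_2$ be the only nonzero correlations, where $\varphi$ is smooth, takes values in $[0,1)$, and is positive exactly on $(0,\infty)$. Then (b) holds, but (b′) would place $1,2,3$ in one block, and so it fails.

If grouped orderings are also required to agree, much less remains.

**Corollary 3.1.** *All orderings, including the grouped ones, agree on every rectangle if and only if $I_{ij}=A_{ij}\{f_i(\theta_i)f_j(\theta_j)\}^{1/2}$ for a constant matrix $A$ and positive functions $f_i$.*

*Proof.* This form satisfies (4) for every step. Conversely, agreement gives (a), (b), and (4) for every step $(G,\emptyset)$.

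Taking $G=\{i,j\}$ shows that $g_ig_j(1-R_{ij}^2)$ is free of $\theta_j$. The factors $g_j$ and $1-R_{ij}^2$ are free of $\theta_j$, so $g_i$ is too. Thus every $g_i$ is constant.

Now vary $\theta_i$, starting from a point $\theta$, and let $j\ne l$. If $j$ or $l$ lies in $C_i(\theta)$, then $R_{jl}$ is constant by (b). Otherwise $R_{ij}=R_{il}=0$ along the line, and taking $G=\{i,j,l\}$ shows that $1-R_{jl}^2$ is constant. Hence $R$ is constant. ∎

### 3.2 Examples

#### 3.2.1 Compound Poisson model (continued)

In Example 1.1 the score correlation is the constant $-\{\alpha/(1+\alpha)\}^{1/2}$. Condition (a) holds with $f_1=1/\lambda$ and $f_2=1/\mu^2$. The common reference prior is $\pi^R(\lambda,\mu)\propto\lambda^{-1/2}\mu^{-1}$.

#### 3.2.2 Recursive regressions with non-normal errors

Consider the system

$$X_j=\beta_j^{\mathsf T}z_j+\sigma_j\epsilon_j,\qquad j=1,\dots,J,$$

where $z_j$ is a known vector function of $X_1,\dots,X_{j-1}$. The errors are independent, with known regular densities $\phi_j$ that need not be symmetric. Assume that the information is finite, continuous and positive definite.

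With $s_j=-\phi_j'/\phi_j$, the score for $(\beta_j,\sigma_j)$ is $\sigma_j^{-1}\big(z_js_j(\epsilon_j),\ \epsilon_js_j(\epsilon_j)-1\big)$. It has mean zero given $X_1,\dots,X_{j-1}$. Hence $I$ is block diagonal, with blocks

$$\frac1{\sigma_j^2}\begin{pmatrix}a_j\,\mathrm E(z_jz_j^{\mathsf T})&b_j\,\mathrm E(z_j)\\ b_j\,\mathrm E(z_j)^{\mathsf T}&c_j\end{pmatrix},$$

where the constants $a_j,b_j,c_j$ depend only on $\phi_j$. The expectations involve only parameters of earlier equations, so (a) and (b′) hold. Every one-at-a-time ordering of the scalar parameters therefore gives $\pi^R\propto\prod_j\sigma_j^{-1}$. The location-scale family is the case $J=1$, $z_1=1$.

#### 3.2.3 Bivariate normal distribution

In the parameterization $(\psi_1,\psi_2,\psi_3,\mu_1,\mu_2)$ of BBS, Section 2.2.2, the information is

$$\operatorname{diag}(2/\psi_1^2,\ 2/\psi_2^2,\ \psi_2^2/\psi_1^2,\ \Sigma^{-1}),$$

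where the covariance matrix $\Sigma$ depends only on the $\psi_i$. Conditions (a) and (b′) hold, and $\pi^R\propto1/(\psi_1\psi_2)$. Both examples that BBS place outside their theorem are thus instances of Theorem 3.1.

In the parameterization $(\mu_1,\mu_2,\sigma_1,\sigma_2,\rho)$, the entry $I_{\sigma_1\rho}=-\rho/\{\sigma_1(1-\rho^2)\}$ changes sign with $\rho$. This one entry shows that (b) fails.

### 3.3 Probability matching

Let $I^{ji}$ denote the entries of $I^{-1}$. A positive, continuously differentiable prior $\pi$ is *first-order matching* for $\theta_i$ if

$$\sum_{j=1}^k\frac{\partial}{\partial\theta_j}\Big\{\pi\,\frac{I^{ji}}{(I^{ii})^{1/2}}\Big\}=0.\tag{8}$$

Under the usual regularity conditions, this is the condition for one-sided credible intervals for $\theta_i$ to have frequentist coverage error $o(n^{-1/2})$ (Peers, 1965; Datta and Mukerjee, 2004). Datta and Ghosh (1995) relate it to reference priors for orthogonal parameters, and Datta (1996) studies simultaneous matching. A reference prior need not satisfy (8), even for its own parameter of interest. Agreement of all orderings forces (8) for every parameter.

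**Proposition 3.1.** *Suppose that $I$ is continuously differentiable and that all one-at-a-time orderings agree on every rectangle. Then $\pi^R$ is first-order matching for each of $\theta_1,\dots,\theta_k$. Up to a constant factor, it is the only such prior.*

*Proof.* By (a), the $f_i$ are continuously differentiable. Let $R^{ji}$ denote the entries of $R^{-1}$. For $\pi=\pi^R$, the expression in braces in (8) is

$$\frac{\pi^R}{(f_jg_j)^{1/2}}\cdot\frac{R^{ji}}{(R^{ii})^{1/2}}.$$

The first factor is free of $\theta_j$. Now vary $\theta_j$, starting from a point $\theta$, and put $C=C_j(\theta)$. By (b), $R$ remains block diagonal with respect to $C$ and its complement, and $R_C$ is constant. The second factor is therefore constant if $i\in C$, and zero if $i\notin C$. So every term of (8) vanishes.

If $w\pi^R$ also satisfies (8) for all $i$, then $\sum_jI^{ji}\,\partial w/\partial\theta_j=0$ for all $i$. Hence $\nabla w=0$, and $w$ is constant. ∎

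## 4 Scope of the characterization

### 4.1 Agreement only in the limit

Suppose that the orderings are required to agree only after the limit $K^n\uparrow\Theta$ has been taken. In many models this makes no difference. Assume that each $h_{i\mid S}$ is a function of $\theta_i$ times a function of $\theta_{-i}$, as in both parameterizations of Section 3.2.3. The factorization argument then shows that each one-at-a-time $\pi_K^o$ is proportional to a function that does not depend on $K$. Agreement of the limits is therefore equivalent to (a) and (b).

In general, the only local consequence of agreement in the limit is that the $k$ conditional Jeffreys priors are compatible.

**Proposition 4.1.** *If all one-at-a-time orderings give the same positive reference prior $\pi$ along some sequence of rectangles, then*

$$I_{ii}/\pi^2\ \text{ is free of }\theta_i,\qquad i=1,\dots,k.\tag{9}$$

*Conversely, let $I$ and $\pi>0$ be smooth and satisfy (9), and let $L\subset\Theta$ be a rectangle. Then there is a smooth information matrix $\tilde I$ on $\mathbb R^k$, equal to $I$ on $L$, for which all one-at-a-time orderings give the same reference prior along every sequence of rectangles increasing to $\mathbb R^k$. This prior is proportional to $\pi$ on $L$.*

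*Proof.* If $\theta_i$ is last in $o$, then $\pi^o_K/I_{ii}^{1/2}$ is free of $\theta_i$, by (3). Passing to the limit gives (9).

For the converse, put $g_i=I_{ii}/\pi^2$. Choose smooth functions $\chi_j:\mathbb R\to[0,1]$, equal to one on $L_j$ and with compact support in $\Theta_j$. Let $\chi=\prod_j\chi_j(\theta_j)$ and $\chi_{-i}=\prod_{j\ne i}\chi_j(\theta_j)$. Define

$$\tilde\pi=e^{\chi\log\pi},\qquad\tilde g_i=e^{\chi_{-i}\log g_i},\qquad\tilde R=\chi R+(1-\chi)\,\mathrm{Id},$$

where products with a cutoff are extended by zero. Put $\tilde I_{ij}=\tilde\pi^2(\tilde g_i\tilde g_j)^{1/2}\tilde R_{ij}$. This matrix is smooth, positive definite, and equal to $I$ on $L$. Each function $\log\tilde h_{i\mid S}=\log(\tilde\pi^2\tilde g_i\tilde v_{i\mid S})$ is bounded, and vanishes whenever $\chi_l(\theta_l)=0$ for some $l\ne i$.

Take an ordering with $\theta_l$ last. Let $\varepsilon=1/|K_l|$, which tends to zero as $K\uparrow\mathbb R^k$. The conditional density of $\theta_l$ in (3) is

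$$\tilde\pi\Big/\int_{K_l}\tilde\pi\,d\theta_l=\varepsilon\,\tilde\pi\,\{1+O(\varepsilon)\},$$

uniformly in $\theta$. It gives probability $O(\varepsilon)$ to the support of $\chi_l$. Every other step integrates over $\theta_l$, so $u_j=O(\varepsilon)$ uniformly for $j<k$. It follows that $\pi_K^o=\tilde\pi\,\{1+O(\varepsilon)\}/|K|$, and the reference prior is proportional to $\tilde\pi$. ∎

Condition (9) does not involve $R$. Agreement in the limit can therefore be produced by the behavior of the model at infinity, whatever the score correlations are on $L$.

### 4.2 Changes of parameterization

Conditions (a) and (b) depend on the parameterization, and one might hope to attain them by choosing it suitably. A classical count of Taylor coefficients shows that this is almost never possible, even locally.

**Proposition 4.2.** *For each $k\ge2$ there are an integer $r$ and a nonzero polynomial $Q$, in the entries of $I$ and their derivatives up to order $r$, with the following property. If $I$ is smooth and $Q\ne0$ at $\theta^0$, then there is no smooth parameterization of a neighborhood of $\theta^0$ in which the one-at-a-time orderings agree on every rectangle.*

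*Proof.* Suppose that $\xi=\xi(\theta)$ is such a parameterization, with information $J$. After shrinking the neighborhood, we may assume that the range of $\xi$ is a product of intervals, so that Theorem 3.1 applies. Replace each $\xi_i$ by a primitive of $f_i^{1/2}$, chosen so that $\xi(\theta^0)=0$. Then $J_{ij}=\delta_i\delta_jR_{ij}$, where $\delta_i$ and $R_{ij}$ are free of $\xi_i$. Thus $J$ is built from $\kappa=k(k+1)/2$ smooth functions of $k-1$ variables each.

At $\theta^0$, the entries of $I=(D\xi)^{\mathsf T}J(\xi)\,D\xi$ have

$$N_r=\kappa\binom{k+r}{k}$$

derivatives of order at most $r$. By the chain rule, these are fixed polynomials in the derivatives of $\xi$ of order at most $r+1$ and those of the $\kappa$ functions of order at most $r$. The number of these arguments is at most

$$M_r=k\binom{k+r+1}{k}+\kappa\binom{k+r-1}{k-1}.$$

Since $M_r/N_r\to2/(k+1)<1$, we can choose $r$ with $M_r<N_r$. Any $N_r$ polynomials in fewer than $N_r$ variables satisfy a nontrivial polynomial relation. Taking $Q$ to be such a relation gives $Q=0$ at $\theta^0$. ∎

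## 5 Discussion

For a common reference prior on every rectangle, the factorization of the diagonal assumed by BBS is indispensable. Orthogonality can be relaxed, and condition (b) says exactly how far. For analytic models, the comparison of $k!$ derivations reduces to an inspection of the diagonal of $I$ and of the score correlations. When the inspection succeeds, Proposition 3.1 gives a frequentist reason to use (2) for all the $\theta_i$. It gives no guarantee for other functions of $\theta$.

The necessity results concern regular models and agreement on all rectangles. They extend to agreement in the limit for the factorizing models of Section 4.1, but by Proposition 4.1 not to all models. Finally, Proposition 4.2 shows that models satisfying (a) and (b) in some parameterization are exceptional. Other constructions, such as the reference distance and hierarchical approaches of BBS, will therefore still be needed.

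## References

Belzunce, F., Navarro, J., Ruiz, J. M. and del Aguila, Y. (2004). Some results on residual entropy function. *Metrika* 59, 147–161.

Berger, J. O. and Bernardo, J. M. (1992a). On the development of reference priors. In *Bayesian Statistics 4*, 35–60. Oxford University Press.

Berger, J. O. and Bernardo, J. M. (1992b). Ordered group reference priors with application to the multinomial problem. *Biometrika* 79, 25–37.

Berger, J. O., Bernardo, J. M. and Sun, D. (2015). Overall objective priors. *Bayesian Analysis* 10, 189–221.

Bernardo, J. M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. B* 41, 113–147.

Bernardo, J. M. (2005). Reference analysis. In *Handbook of Statistics* 25, 17–90. Elsevier.

Bernardo, J. M. and Smith, A. F. M. (1994). *Bayesian Theory*. Wiley.

Consonni, G., Veronese, P. and Gutiérrez-Peña, E. (2004). Reference priors for exponential families with simple quadratic variance function. *J. Multivariate Anal.* 88, 335–364.

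Datta, G. S. (1996). On priors providing frequentist validity of Bayesian inference for multiple parametric functions. *Biometrika* 83, 287–298.

Datta, G. S. and Ghosh, M. (1995). Some remarks on noninformative priors. *J. Amer. Statist. Assoc.* 90, 1357–1363.

Datta, G. S. and Ghosh, M. (1996). On the invariance of noninformative priors. *Ann. Statist.* 24, 141–159.

Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.

Ebrahimi, N. (1996). How to measure uncertainty in the residual life time distribution. *Sankhyā A* 58, 48–56.

Fernández, C. and Steel, M. F. J. (1999). Reference priors for the general location-scale model. *Statist. Probab. Lett.* 43, 377–384.

Gutiérrez-Peña, E. and Rueda, R. (2003). Reference priors for exponential families. *J. Statist. Plann. Inference* 110, 35–54.

Mendoza, M. and Gutiérrez-Peña, E. (2015). Comment on article by Berger, Bernardo, and Sun. *Bayesian Analysis* 10. DOI 10.1214/14-BA936.

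Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 20–63.

Peers, H. W. (1965). On confidence points and Bayesian probability points in the case of several parameters. *J. Roy. Statist. Soc. B* 27, 9–16.

Sun, D. and Berger, J. O. (2008). Objective Bayesian analysis under sequential experimentation. *IMS Collections* 3, 19–32.
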